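# Two-point stepsize gradient algorithms with random errors in the function values: a memory threshold at √(2k)

Claude

*Autonomous unpublished manuscript*

Dai and Zhang proved that their adaptive two-point stepsize gradient algorithm converges in real computations, using the finite precision of the function values. We ask what happens when errors in these values also enter the acceptance tests. Gradients are assumed exact, and the errors are independent and identically distributed. Suppose that the errors are Gaussian and that the line search remembers $M_k=\lceil c\sqrt k\,\rceil$ values at iteration $k$. We show that almost every bounded, nonterminating run has a stationary cluster point if $c\ge\sqrt2$, and converges to a nonstationary point if $c<\sqrt2$ or if the memory is fixed. This holds for the Grippo–Lampariello–Lucidi line search, and for the adaptive one with parameters $L\ge3$ and $\gamma_1\ge M_k/L$. For the former, the convergence result extends to every error law with a bounded density. For the same line search with uniform errors, memory below the threshold rules out linear convergence of a nonterminating run to a local minimizer.

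**Keywords:** unconstrained optimization, two-point stepsize gradient method, nonmonotone line search, computational noise

**AMS subject classification:** 65K05, 90C30, 60F15

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

and the gradient iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.2}$$

The two-point stepsize of Barzilai and Borwein [2] is

$$\frac{\|x_k-x_{k-1}\|^2}{(x_k-x_{k-1})^{\mathrm T}(g_k-g_{k-1})}. \tag{1.3}$$

Since this stepsize may increase $f$, it is used in [5,17] as the first trial in the line search of Grippo, Lampariello and Lucidi (GLL) [9]. That line search requires

$$f(x_k-\alpha_kg_k)\le\max_{k-M<j\le k}f(x_j)-\delta\alpha_k\|g_k\|^2. \tag{1.4}$$

The performance is sensitive to the memory $M$. For this reason Dai and Zhang [7], building on Toint [19], replaced the maximum in (1.4) by an adaptive reference value. The result is the adaptive two-point stepsize gradient (ATSG) algorithm.

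The convergence theorem in [7] is stated for real computations. Its proof uses the fact that a new best value improves the old one by at least the machine precision, but it treats the acceptance tests as exact. Yet the experiments in [7] go beyond the accuracy at which these tests are reliable. The problem "Strictly Convex 2" has $f(x)=\sum_i (i/10)(e^{x_i}-x_i)$. For $n=10^4$ its minimum is about $5\times10^6$, where double precision numbers are about $10^{-9}$ apart. Every point that passes the stopping test $\|g\|_\infty\le10^{-6}$ has a value within about $5\times10^{-11}$ of the minimum.

We therefore ask: *if the tests are applied to inexact values, how much memory does a nonmonotone line search need in order to converge?*

As in [15], we model the errors as independent random variables. The line search preferentially stores values with favorable errors, so the reference value sinks and trials are accepted less and less often. A longer memory slows this down. We obtain the following results, each holding almost surely on runs that are bounded and do not land exactly on a stationary point.

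- For Gaussian errors and $\limsup M_k/\sqrt k<\sqrt2$, both line searches converge to a nonstationary point. This covers the ATSG algorithm with every fixed choice of its parameters (theorem 4.3).
- For Gaussian errors and $\sqrt{2k}\le M_k=O(\sqrt k)$, both give $\liminf\|g_k\|=0$. For the adaptive search we need $L\ge3$ and $\gamma_1\ge M_k/L$, which agrees with the choices $L=3$ and $\gamma_1=M/L$ in [7] (theorem 4.4).
- For the GLL search, this convergence holds for every error law with a bounded density (theorem 3.2). With uniform errors, the constant $\sqrt2$ reappears as a threshold for the rate of convergence (section 5).

The closest earlier results modify the method. Berahas, Cao and Scheinberg [3] and Jin, Scheinberg and Xie [13] add a bound on the noise level to the Armijo condition, and they reach a neighborhood of stationarity whose size depends on that bound. See [4] for a recent account, and [14] for a nonmonotone method designed for noisy problems. With exact gradients one can also rely less on function values, as in [10,11]; the method of [11] attains the usual complexity order under persistent bounded errors. Here the tests are unchanged and nothing about the noise is known to the algorithm. We know of no earlier sharp condition on the memory in this situation.

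Two of the ideas below are known in other settings. Stagnation caused by keeping a lucky function value is familiar from evolution strategies [1]. Following a falling threshold through its quantiles is standard in nested sampling [18] and in the hiring problem [12].

## 2. Nonmonotone line search with computed function values

Throughout, $\nabla f$ is locally Lipschitz and is computed exactly. Each evaluation of $f$ at a point $y$ returns $f(y)+\xi$. The errors $\xi$ of different evaluations are independent and have a common continuous distribution function $\Phi$. The value

$$F_k=f(x_k)+e_k$$

with which $x_k$ was accepted is stored and is not recomputed.

The memory is a nondecreasing sequence of positive integers $M_k=O(\sqrt k)$ such that $a_k=\max\{1,k-M_k+1\}$ is nondecreasing. Constant sequences and $M_k=\lceil c\sqrt k\,\rceil$ qualify. The quantities called $f_{\max}$ and $f_{\min}$ in [7] become

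$$A_k=\max_{a_k\le j\le k}F_j,\qquad m_k=\min_{j\le k}F_j. \tag{2.1}$$

**Algorithm 2.1.**

*Step 0.* Given $x_1$, $\delta\in(0,1)$, $0<\alpha_{\min}<\alpha_{\max}$ and $0<\sigma_1<\sigma_2<1$, compute $F_1$ and set $k=1$.

*Step 1.* Choose a reference value $r_k$ by one of the two rules below. Put $\rho_k=\min\{r_k,A_k\}$.

*Step 2.* Choose $\alpha\in[\alpha_{\min},\alpha_{\max}]$. Accept it if the computed value at $x_k-\alpha g_k$ is at most $r_k-\delta\alpha\|g_k\|^2$.

*Step 3.* Until a trial is accepted, replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$. Accept it if the computed value is at most $\rho_k-\delta\alpha\|g_k\|^2$.

*Step 4.* Let $\alpha_k$, $x_{k+1}$ and $F_{k+1}$ be the accepted stepsize, point and value. Increase $k$ and go to Step 1.

The trial stepsizes may depend measurably on everything computed so far. This includes the safeguarded stepsize (1.3) and the interpolation rule of [5,7]. If $g_k=0$, we let the algorithm continue at the same point.

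The *GLL rule* is $r_k=A_k$.

The *adaptive rule* is that of [7]. It has a fixed integer $L\ge1$, with $M_k>L$ for large $k$, and parameters $P$, $\gamma_1\ge1$, $\gamma_2\ge1$, which may depend on $k$. Call $F_{k+1}$ a *record* if $F_{k+1}<m_k$, and count $F_1$ as a record. Let $f_{\mathrm c}$ be the largest stored value from the latest record onward. A counter $l$ is set to zero by a record and increased by one by any other stored value. A counter $p$ gives the current number of consecutive accepted first trials. We take $r_1=F_1$. For $k\ge2$ we start from $r_k=r_{k-1}$ and apply two updates.

(i) If $l=L$, the iteration is a *reset*, and $l$ is set to zero. If $A_k-m_k>\gamma_1(f_{\mathrm c}-m_k)$, put $r_k=f_{\mathrm c}$ (a *partial* reset). Otherwise put $r_k=A_k$ (a *full* reset).

(ii) If $p>P$, $A_k>F_k$ and $r_k-F_k\ge\gamma_2(A_k-F_k)$, put $r_k=A_k$.

For both rules, induction gives

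$$F_k\le\rho_k,\qquad F_{k+1}\le r_k,\qquad \max\{r_k,A_k\}\le F_1. \tag{2.2}$$

Let $\tau(k)$ be the latest reset up to iteration $k$, or 1 if there is none. Update (ii) can only lower $r_k$, and only to $A_k$. Together with $A_{k+1}\le\max\{A_k,F_{k+1}\}$, this gives

$$r_k\le A_{\tau(k)},\qquad\text{and}\qquad r_k\ge A_k\ \text{ if the reset }\tau(k)\text{ is full}. \tag{2.3}$$

We call the number with which a computed value is compared the *bound* of the trial. The *slack* of a trial is

$$S_k(\alpha)=f(x_k)-\delta\alpha\|g_k\|^2-f(x_k-\alpha g_k).$$

A trial with reference value $r$ is accepted with probability $\Phi(r-f(x_k)+S_k(\alpha))$. For small $\alpha$ this is at least $\Phi(e_k)$, which is almost surely positive. So each line search ends almost surely.

We call a run *regular* if $\{x_k\}$ is bounded and no $g_k$ vanishes. Section 5 gives conditions for boundedness and for regularity.

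We write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation given the history through Step 1 of iteration $k$. We use the conditional Borel–Cantelli lemma in the following form [8]. Let $X_k$ be uniformly bounded, nonnegative and determined by the end of iteration $k$. Then, almost surely, $\sum X_k$ and $\sum\mathbb E_kX_k$ converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

We often work on an event where certain inequalities, such as $\|x_k\|\le B$, hold for all $k\ge k_0$. The process is then stopped at their first failure. A lower bound for the probability of an event spanning several iterations means a lower bound for the probability that it occurs or the process is stopped. Countably many choices of the constants always suffice.

Let $t_k$ be the bound of the accepted trial, and put

$$V_{k+1}=\frac{\Phi(e_{k+1})}{\Phi(t_k-f(x_{k+1}))}. \tag{2.4}$$

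Condition on all earlier evaluations and on the acceptance of the current trial. Then $e_{k+1}$ has the law of $\xi$ conditioned on $\xi\le t_k-f(x_{k+1})$. Hence $V_2,V_3,\dots$ are independent and uniform on $(0,1)$, whatever $f$ and $\Phi$ are.

We compare the algorithm with a recursion driven by these same variables. Let $N_k\equiv M$ or $N_k=\lceil c\sqrt k\,\rceil$, put $b_k=\max\{1,k-N_k+1\}$, and define

$$u_1=1,\qquad Q_k=\max_{b_k\le j\le k}u_j,\qquad u_{k+1}=V_{k+1}Q_k. \tag{2.5}$$

The sequence $Q_k$ is nonincreasing.

**Lemma 2.2.** *If $N_k\equiv M$, then $k^{-1}\log Q_k\to-2/(M(M+1))$ almost surely. If $N_k=\lceil c\sqrt k\,\rceil$, then $k^{2/c^2}Q_k$ almost surely has a finite positive limit.*

*Proof.* Put $j_0=1$. Given $j_i$, let $k_i$ be the first $k$ with $b_k>j_i$. Since $b_k$ grows by at most one per step, the window at $k_i$ consists of the indices $j_i<j\le k_i$. Its size is $n_i=k_i-j_i=N_{k_i}$. Let $j_{i+1}$ be the position of its largest entry. Then $Q_k=u_{j_{i+1}}$ for $k_i\le k<k_{i+1}$.

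We claim that, given $j_0,\dots,j_i$ and $u_{j_0},\dots,u_{j_i}$, the $n_i$ entries of this window are independent and uniform on $(0,u_{j_i})$. This is clear for $i=0$. Suppose it holds for $i$, and condition also on the position and value of the maximum. The entries to its right are then independent and uniform below it. The remaining entries of the next window are $V_ju_{j_{i+1}}$ with $j>k_i$, and these $V_j$ have not yet been used. This proves the claim.

It follows that, under the same conditioning, $j_{i+1}-j_i$ is uniform on $\{1,\dots,n_i\}$ and

$$\log(u_{j_i}/u_{j_{i+1}})=E_i/n_i,$$

where $E_i$ is standard exponential. If $n_i\equiv M$, the law of large numbers gives $j_i\sim i(M+1)/2$ and $\log u_{j_i}\sim-i/M$. This proves the first assertion.

In the second case, $n_i=\lceil c\sqrt{j_i+n_i}\,\rceil=c\sqrt{j_i}+O(1)$. Hence the increments

$$\sqrt{j_{i+1}}-\sqrt{j_i}=\frac{j_{i+1}-j_i}{2\sqrt{j_i}}+O(j_i^{-1/2})$$

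are bounded and have conditional mean $c/4+O(j_i^{-1/2})$. As $j_i>i$, Azuma's inequality gives $\sqrt{j_i}=ci/4+O(i^{2/3})$ almost surely. Therefore

$$1/n_i=4/(c^2i)+O(i^{-4/3}).$$

The martingale $\sum(E_i-1)/n_i$ converges, because $\sum n_i^{-2}<\infty$. So $\log u_{j_i}+(4/c^2)\log i$ converges. For $k_{i-1}\le k<k_i$ we have $Q_k=u_{j_i}$ and $k\sim(ci/4)^2$, and the result follows. □

The recursion is monotone and homogeneous. So for positive numbers $v_j$ and any $\theta>0$, induction gives

$$v_{k+1}\ge V_{k+1}\max_{b_k\le j\le k}v_j\ \text{ for large }k\quad\Longrightarrow\quad Q_k=O\Big(\max_{b_k\le j\le k}v_j\Big), \tag{2.6}$$

$$v_{k+1}\le V_{k+1}^{\theta}\max_{b_k\le j\le k}v_j\ \text{ for large }k\quad\Longrightarrow\quad \max_{b_k\le j\le k}v_j=O(Q_k^{\theta}). \tag{2.7}$$

These implications hold run by run, with constants depending on the run. Now put

$$q_k=\Phi(A_k-f(x_k)),\qquad \pi_k=\sup_{0<\alpha\le\alpha_{\max}}\Phi\big(r_k-f(x_k-\alpha g_k)\big).$$

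**Lemma 2.3.** *Almost surely, $Q_k=O(q_k)$ on every run for which $M_k\ge N_k$, $r_k\ge A_k$ and $S_k(\alpha_k)\ge0$ for all large $k$.*

*Proof.* The sequence $f(x_k)$ is eventually nonincreasing. So for large $k$ and $b_k\le j\le k$,

$$e_j=F_j-f(x_j)\le A_k-f(x_k)\le t_k-f(x_{k+1}).$$

By (2.4), the numbers $v_j=\Phi(e_j)$ satisfy the hypothesis of (2.6). Their maximum over the window is at most $q_k$. □

**Lemma 2.4.** *On almost every regular run with $\sum\pi_k<\infty$, only finitely many first trials are accepted, $\sum\alpha_k<\infty$, and $x_k$ converges to a nonstationary point.*

*Proof.* Each trial is accepted with probability at most $\pi_k$, and the $j$th trial stepsize is at most $\alpha_{\max}\sigma_2^{j-1}$. Thus $\mathbb E_k\alpha_k\le\pi_k\alpha_{\max}/(1-\sigma_2)$. The conditional Borel–Cantelli lemma gives the first two assertions, and hence $x_k$ converges.

If $\Lambda$ is a Lipschitz constant for $\nabla f$ on a ball containing the iterates, then $\|g_{k+1}\|\ge(1-\Lambda\alpha_k)\|g_k\|$. Since $\sum\alpha_k<\infty$ and no $g_k$ vanishes, $\lim\|g_k\|>0$. □

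## 3. Global convergence with growing memory

Fix $B,\eta>0$, and let $\Omega$ be the event that $\|x_k\|\le B$ and $\|g_k\|\ge\eta$ for all $k$. To prove that $\liminf\|g_k\|=0$ on almost every bounded run, it suffices to show that each such $\Omega$ has probability zero.

While $\|x_k\|\le B$, all trial points lie in a fixed ball. Let $\Lambda>0$ be a Lipschitz constant for $\nabla f$ there, and put $\alpha_0=\min\{\alpha_{\min},(1-\delta)/\Lambda\}$. The descent inequality gives

$$S_k(\alpha)\ge\tfrac12(1-\delta)\alpha\|g_k\|^2\qquad\text{for }\alpha\le\alpha_0. \tag{3.1}$$

Call the first trial with $\alpha\le\alpha_0$ the *key trial*. Its stepsize is at least $\sigma_1\alpha_0$. It is among the first $J$ trials, for a constant $J$ independent of $\eta$.

A step is *long* if the key trial or an earlier one is accepted. A long step is *good* if its slack is nonnegative, and *bad* otherwise. Steps that are not long have nonnegative slack by (3.1). On $\Omega$, the key trial has slack at least $S_0$ and every long step has $\delta\alpha_k\|g_k\|^2\ge d$, where

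$$S_0=\tfrac12(1-\delta)\sigma_1\alpha_0\eta^2,\qquad d=\delta\sigma_1\alpha_0\eta^2.$$

Finally, put $\xi_*=\inf\{t:\Phi(t)>0\}$.

**Lemma 3.1.** *Suppose that $M_k\ge\sqrt{2k}$ for large $k$, or that $\xi_*>-\infty$. Consider the runs in $\Omega$ for which $r_k\ge A_k$ for large $k$ and $r_k-A_k\to0$. On almost all of them,*

(a) *there are infinitely many long steps;*

(b) $\limsup_k\Phi(r_k-f(x_k))=1$.

*Proof.* Put $q_k'=\Phi(A_k-f(x_k)+S_0)$. When $r_k\ge A_k$, a long step has conditional probability at least $q_k'$.

If $\xi_*>-\infty$, then $A_k-f(x_k)\ge e_k\ge\xi_*$. So $q'_k\ge\Phi(\xi_*+S_0)>0$, and (a) follows. In the other case, suppose that there are only finitely many long steps. Then $\sum q_k'<\infty$. But lemmas 2.2 and 2.3 with $c=\sqrt2$ give $1/k=O(q_k)$, and $q_k\le q_k'$. This contradiction proves (a).

If (b) fails, there are $k_0$ and $\bar\pi<1$ such that, for $k\ge k_0$,

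$$A_k\le r_k\le A_k+S_0,\qquad \Phi(r_k-f(x_k))\le\bar\pi.$$

A trial with negative slack is then accepted with probability at most $\min\{\bar\pi,q_k'\}$. There are at most $J$ such trials, and they precede the key trial. Acceptance of any other trial before the key trial is itself a good step. Hence

$$\mathbb P_k(\text{bad})\le Jq_k',\qquad \mathbb P_k(\text{good})\ge(1-\bar\pi)^Jq_k'.$$

Thus $\mathbb P_k(\text{bad})\le(1-\beta)\,\mathbb P_k(\text{long})$ for a constant $\beta>0$. Summing over the possible times of the next long step shows that this step is bad with conditional probability at most $1-\beta$.

By (a), for every $N$ there are therefore almost surely $N$ successive long steps that are all good. Each lowers $f$ by at least $d$, and the steps between them do not raise $f$. For large $N$ this contradicts the boundedness of $f$ on the ball. □

**Theorem 3.2.** *Let algorithm 2.1 use the GLL rule, and let the errors have a bounded density. Suppose that $M_k\ge\sqrt{2k}$ for large $k$, or that the errors are bounded below. Then almost every bounded run satisfies*

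$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*Proof.* We work on $\Omega$. The sequence $A_k$ is nonincreasing, and lemma 3.1(b) shows that its limit is finite.

We first show that $\liminf q_k>0$. This is clear if $\xi_*=-\infty$. Otherwise let $j<k$ be the latest iteration with a long step. By lemma 3.1(a), $j\to\infty$ as $k\to\infty$. Moreover,

$$f(x_k)\le f(x_{j+1})\le F_{j+1}-\xi_*\le A_j-d-\xi_*.$$

Since $A_j-A_k\to0$, we get $q_k\ge\Phi(\xi_*+d/2)>0$ for large $k$.

We may thus assume that $q_k\ge q>0$ for $k\ge k_0$. The expected number of trials in iteration $k$ is then at most $J+1/q$. As the density is bounded, there is a constant $C$ such that

$$\mathbb P_k(F_{k+1}>A_k-t)\le Ct\qquad\text{for all }t>0.$$

Let $k_{i+1}$ be the first $k$ with $a_k>k_i$, and put $n_i=k_{i+1}-k_i=M_{k_{i+1}}$. With conditional probability at least $1/2$, every $k$ with $k_i\le k<k_{i+1}$ satisfies $F_{k+1}\le A_k-1/(2Cn_i)$. In that case

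$$A_{k_{i+1}}\le A_{k_i}-1/(2Cn_i).$$

Since $M_k=O(\sqrt k)$, the differences $\sqrt{k_{i+1}}-\sqrt{k_i}$ are bounded. So $n_i=O(i)$ and $\sum1/n_i=\infty$. The conditional Borel–Cantelli lemma now gives $A_k\to-\infty$, a contradiction. □

No moment condition on the errors is needed, and the memory does not depend on their size.

## 4. The threshold for Gaussian errors

In this section the errors are Gaussian with positive variance. After shifting and rescaling $f$, and rescaling the stepsizes, we may take them to be standard normal, with density $\varphi$.

We work on the event that $\|x_k\|\le B$ for all $k$, and we condition on $F_1$. Adding a constant to $f$, we assume that $0\le f\le D$ on a ball containing all possible trial points. Constants $C$ may depend on $f$, $B$, $F_1$ and the fixed parameters, but not on $k$.

The function $h=\varphi/\Phi$ is positive and decreasing, and $h(z)\sim-z$ as $z\to-\infty$. With $H(z)=1+F_1-z$, it follows that

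$$C^{-1}H(z)\le h(z-y)\le CH(z)\qquad(z\le F_1,\ 0\le y\le D). \tag{4.1}$$

Given the accepted trial, the probability that $F_{k+1}\le z$ equals

$$\exp\Big(-\int_z^{t_k}h\big(\zeta-f(x_{k+1})\big)\,d\zeta\Big),\qquad z\le t_k. \tag{4.2}$$

At $z=F_{k+1}$ this expression is $V_{k+1}$.

**Lemma 4.1.** *There are constants $\kappa_1(K)>0$ and $\kappa_2(\omega)>0$ for which the following hold.*

(a) *For $K\ge1$, $\ \mathbb P_k\big(|F_{k+1}-F_k|\ge K/H(F_k)\big)\ge\kappa_1(K)$.*

(b) *Let $0<\omega\le1$, and let $v<\rho_k$ be determined by the past. If $(\rho_k-v)H(v)\ge\omega$, then $\mathbb P_k(F_{k+1}>v)\ge\kappa_2(\omega)$.*

(c) $\mathbb E_k\big(H(F_{k+1})^2-H(F_k)^2\big)^+\le C$.

(d) *If $r_k\ge A_k$ and $\gamma\ge4$, then $\mathbb P_k\big(m_k\le F_{k+1}\le m_k+(A_k-m_k)/\gamma\big)\le C/\gamma$.*

*Proof.* (a) Put $z_\pm=F_k\pm K/H(F_k)$ and condition on the accepted trial. If $t_k\le z_-$, there is nothing to prove. Otherwise, by (4.1) and (4.2), the probability of $F_{k+1}\le z_-$ given $F_{k+1}\le z_+$ is at least

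$$\exp\big(-C(z_+-z_-)H(z_-)\big)\ge\exp\big(-2CK(1+K)\big).$$

So the probability of $z_-<F_{k+1}<z_+$ is bounded away from one.

(b) Put $v'=v+\omega/(2H(v))$. A trial with bound below $v'$ has $\delta\alpha\|g_k\|^2>\omega/(2H(v))$. It is therefore among the first $N$ trials, where $N\le C(1+\log(H(v)/\omega))$. It is accepted with probability at most $\Phi(v')$. Hence

$$\mathbb P_k(t_k\ge v')\ge(1-\Phi(v'))^N.$$

Here $\Phi(v')\le\Phi(F_1)<1$. Also $N\Phi(v')$ is bounded in terms of $\omega$, because $v'\le F_1+3/2-H(v)$. So the right side has a positive lower bound. If $t_k\ge v'$, then (4.2) and $H(v')\ge H(v)/2$ show that $F_{k+1}\le v$ has probability at most $\exp(-\omega/(4C))$.

(c) By (4.1) and (4.2),

$$H(F_{k+1})^2-H(t_k)^2=2\int_{F_{k+1}}^{t_k}H(z)\,dz\le C\log(1/V_{k+1}),$$

and the right side has bounded mean. The difference $H(t_k)^2-H(F_k)^2$ is positive only if $t_k<F_k$. In that case $F_k-t_k\le\delta\alpha_k\|g_k\|^2$ by (2.2), so the difference is at most $C\alpha_kH(F_k)$. A trial with bound below $F_k$ is accepted with probability at most $\Phi(F_k)$. Summing over the geometrically decreasing trial stepsizes gives a contribution of at most $CH(F_k)\Phi(F_k)$, which is bounded.

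(d) Put $w=A_k-m_k$ and $I=[m_k,m_k+w/\gamma]$. We may assume that $w>0$. A trial with bound below $m_k+w/2$ has $w\le2\delta\alpha\|g_k\|^2\le C\alpha$. It returns a value in $I$ with probability at most $w/\gamma\le C\alpha/\gamma$. All such trials together contribute at most $C/\gamma$.

Suppose instead that $t_k\ge m_k+w/2$, and write $y=f(x_{k+1})$. Since $\varphi(z)\le C\varphi(z')$ whenever $z\le z'\le F_1$, every $z\in I$ satisfies

$$\Phi(t_k-y)\ge C^{-1}(t_k-z)\varphi(z-y)\ge w\,\varphi(z-y)/(4C).$$

So the conditional density of $F_{k+1}$ on $I$ is at most $4C/w$. This case also contributes $O(1/\gamma)$. □

The next lemma shows that resets are frequent, so that the adaptive reference value is never much older than the window.

**Lemma 4.2.** *Let the adaptive rule be used, and let $M_k>L$ and $K\ge1$. With conditional probability at least $\kappa_1(K)\kappa_2(1/4)^L$, some iteration $k'\in[k+1,k+L+1]$ is a reset at which*

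$$\frac{A_{k'}-m_{k'}}{f_{\mathrm c}-m_{k'}}\le2+\frac{2(A_k-F_k)H(F_k)}{K}. \tag{4.3}$$

*Consequently, $k-\tau(k)=O(\log k)$ almost surely.*

*Proof.* By lemma 4.1(a), with probability at least $\kappa_1(K)$ we have

$$\Delta:=|F_{k+1}-F_k|\ge K/H(F_k).$$

Let $v=(F_k+F_{k+1})/2$. Then $H(v)\ge H(F_k)/2$, so $H(v)\Delta/2\ge1/4$.

Let $k<j\le k+L$, and suppose that none of the iterations $k+1,\dots,j$ is a reset. The window at $j$ contains $k$ and $k+1$. Also $r_k\ge\max\{F_k,F_{k+1}\}$, and since iteration $k$ the reference value can have changed only by update (ii). Hence $\rho_j\ge v+\Delta/2$. By lemma 4.1(b), $F_{j+1}>v$ with probability at least $\kappa_2(1/4)$, and such a value is not a record.

With the stated probability, therefore, the first reset $k'>k$ satisfies $k'\le k+L+1$, and $F_{k+2},\dots,F_{k'}$ all exceed $v$. At this reset,

$$m_{k'}\le v-\Delta/2,\qquad f_{\mathrm c}>v,\qquad A_{k'}\le\max\{A_k,f_{\mathrm c}\}.$$

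For the second inequality, use $f_{\mathrm c}\ge F_{k'}$ if $k'\ge k+2$. If $k'=k+1$, then $F_{k+1}$ is not a record, so $f_{\mathrm c}\ge\max\{F_k,F_{k+1}\}$. For the third, each of $F_{k+1},\dots,F_{k'}$ is at most $f_{\mathrm c}$, because none of $F_{k+2},\dots,F_{k'}$ is a record.

It follows that $A_{k'}-f_{\mathrm c}\le A_k-F_k+\Delta/2$ and $f_{\mathrm c}-m_{k'}\ge\Delta/2$, which gives (4.3). Finally, taking $K=1$ shows that the probability of $N$ successive iterations without a reset decreases geometrically in $N$. The Borel–Cantelli lemma gives the last assertion. □

**Theorem 4.3.** *Let the errors be Gaussian with positive variance, and suppose that $\limsup M_k/\sqrt k<\sqrt2$. For either rule, almost every regular run of algorithm 2.1 accepts only finitely many first trials and converges to a nonstationary point.*

*For the GLL rule with fixed memory $M$, the number $\nu_k$ of function evaluations in iteration $k$ satisfies, on almost every regular run,*

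$$\lim_{k\to\infty}\frac{\log\nu_k}{k}=\frac{2}{M(M+1)}. \tag{4.4}$$

*Proof.* Choose $c$ with $\limsup M_k/\sqrt k<c<\sqrt2$. Take $N_k=\lceil c\sqrt k\,\rceil$ and put $W_k=\max_{b_k\le j\le k}F_j$. For large $k$ we have

$$t_k\le r_k\le W_k.$$

This is immediate for the GLL rule. For the adaptive rule it follows from (2.3) and lemma 4.2.

Define $\theta(t)=\inf_{z\le t}h(z)/h(z-D)$. This function is positive and nonincreasing, and it tends to 1 as $t\to-\infty$. Since $h$ is decreasing, (4.2) gives

$$\log\frac{\Phi(t_k)}{\Phi(F_{k+1})}=\int_{F_{k+1}}^{t_k}h(z)\,dz\ge\theta(t_k)\log\frac1{V_{k+1}}.$$

Hence, for large $k$,

$$\Phi(F_{k+1})\le V_{k+1}^{\theta(t_k)}\,\Phi(W_k).$$

Apply (2.7) to $v_j=\Phi(F_j)$, first with the exponent $\theta(F_1)$. This shows that $\Phi(W_k)\to0$. So $t_k\to-\infty$ and $\theta(t_k)\to1$. A second application gives

$$\pi_k\le\Phi(W_k)=O(Q_k^{\theta})\qquad\text{for every }\theta\in(0,1). \tag{4.5}$$

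Choose $\theta$ with $2\theta/c^2>1$. Then $\sum\pi_k<\infty$ by lemma 2.2, and lemma 2.4 proves the first assertion.

For the GLL rule with fixed memory, the derivation of (4.5) also works with $N_k\equiv M$. Since $\alpha_k\to0$, lemma 2.3 applies as well, by (3.1). As $q_k\le\pi_k$, lemma 2.2 shows that both $k^{-1}\log q_k$ and $k^{-1}\log\pi_k$ tend to $-2/(M(M+1))$. Finally,

$$\mathbb P_k\Big(\nu_k\le\frac1{k^2\pi_k}\Big)\le\frac1{k^2},\qquad \mathbb P_k\Big(\nu_k>J+\Big\lceil\frac{2\log k}{q_k}\Big\rceil\Big)\le\frac1{k^2}.$$

The Borel–Cantelli lemma yields (4.4). □

**Theorem 4.4.** *Let the errors be Gaussian with positive variance, and suppose that $M_k\ge\sqrt{2k}$ for large $k$. Let algorithm 2.1 use the GLL rule, or the adaptive rule with $L\ge3$ and $\gamma_1\ge M_k/L$ at iteration $k$. Then (3.2) holds on almost every bounded run.*

*Proof.* The GLL rule is covered by theorem 3.2. For the adaptive rule we show that, almost surely,

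$$r_k\ge A_k\ \text{ for large }k,\qquad r_k-A_k\to0. \tag{4.6}$$

This suffices, because $\Phi(r_k-f(x_k))\le\Phi(F_1)<1$ then contradicts lemma 3.1(b) on $\Omega$.

*Part 1: there are infinitely many full resets.* Given a large $i$, let $k$ be the first index with $a_k=i$, so that $k-i<M_k$. By lemma 4.1(c) and Markov's inequality, there is a constant $C_1\ge1$ such that

$$\sum_{i\le j<k}\big(H(F_{j+1})^2-H(F_j)^2\big)^+\le C_1M_k$$

with $\mathbb P_i$-probability at least $1/2$. In that case

$$(A_k-F_k)H(F_k)\le H(F_k)^2-H(A_k)^2\le C_1M_k.$$

Apply lemma 4.2 with $K=4C_1L$. The ratio in (4.3) is then at most $2+M_k/(2L)\le M_k/L\le\gamma_1$, so the reset is full. Thus a full reset occurs between iterations $i$ and $k+L+1$ with conditional probability bounded away from zero. Applying this on disjoint intervals proves the claim.

*Part 2: all late resets are full.* Suppose that iteration $k$ is a partial reset and that the preceding reset was full. The preceding reset is not later than $k-L$, and $F_{k-L+1},\dots,F_k$ are not records. These values are at most $f_{\mathrm c}$, and $f_{\mathrm c}<A_k$. So $A_k$ is attained at an index not exceeding $k-L$.

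For each $j=k-L,\dots,k-1$ we therefore have $A_k\le A_j$ and $m_j=m_k$. With (2.3) and the definition of a partial reset, this gives

$$r_j\ge A_j,\qquad m_j\le F_{j+1}\le m_j+(A_j-m_j)L/M_k.$$

By lemma 4.1(d), these $L$ events all occur with probability at most $(CL/M_k)^L=O(k^{-L/2})$. This is summable because $L\ge3$. Hence a full reset is followed by a partial one only finitely often. By part 1, all late resets are full, and (2.3) gives the first half of (4.6).

*Part 3: $r_k-A_k\to0$.* Fix $s\in(0,1]$. For an index $i$, let $i^*\ge i+M_i-1$ be the last iteration whose window contains $i$. Consider the iterations $j$ with $i^*-M_i/4<j\le i^*$. If $r_j\ge A_j$, then $\rho_j\ge F_i$. By lemma 4.1(b), the probability that all these iterations have $r_j\ge A_j$ and $F_{j+1}\le F_i-s$ is at most

$$(1-\kappa_2(s))^{M_i/4}.$$

This is summable in $i$. By part 2, for every large $i$ one of these iterations therefore gives $F_{j+1}>F_i-s$. That value remains in the window for $i^*<k\le i^*+M_i/2$. Hence

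$$A_k>F_i-s\qquad\text{for }i\le k\le i^*+M_i/2. \tag{4.7}$$

Now let $k$ be large, and let $i$ be an index in the window at $\tau(k)$ with $F_i=A_{\tau(k)}$. Then $\tau(k)\le i^*$ and $i=k-O(\sqrt k)$. Lemma 4.2 gives $k-\tau(k)\le M_i/2$ for large $k$. So (2.3) and (4.7) yield $r_k\le F_i<A_k+s$. As $s$ was arbitrary, (4.6) follows. □

For $M_k=\lceil c\sqrt k\,\rceil$, theorems 4.3 and 4.4 together decide every $c>0$, including the critical value $c=\sqrt2$.

## 5. Comparison of convergence rates

For errors that are bounded and have a bounded density, theorem 3.2 gives (3.2) even with a fixed memory. With exact values, the GLL search is known to converge R-linearly on uniformly convex functions [6]. The next theorem shows that arbitrarily small uniform errors destroy this rate, and that the constant $\sqrt2$ appears again.

**Theorem 5.1.** *Let algorithm 2.1 use the GLL rule.*

(a) *Let the errors be uniform on an interval, and let $\limsup M_k/\sqrt k<\sqrt2$. On almost every regular run that converges to a local minimizer $x^*$,*

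$$\sum_k\varepsilon_k=\infty,\qquad\text{where }\varepsilon_k=\sup_{j\ge k}|f(x_j)-f(x^*)|.$$

*In particular, $f(x_k)-f(x^*)$ is not $O(k^{-s})$ for any $s>1$.*

(b) *Let $\Phi$ be any continuous distribution function, and let $M_k\ge c\sqrt k$ for large $k$, where $c>\sqrt2$. Suppose that $f$ is strongly convex and that every trial has nonnegative slack. Then almost surely there is a $\beta>0$ such that, for large $k$,*

$$f(x_k)-\min f\le\exp\big(-\beta k^{1-2/c^2}\big). \tag{5.1}$$

*Proof.* (a) Normalize the errors to be uniform on $[0,1]$. Choose $c<\sqrt2$, $N_k$ and $W_k$ as in the proof of theorem 4.3. Consider a run with $\sum\varepsilon_k<\infty$, and measure all values relative to $f(x^*)$. For large $k$, $W_k$ is nonnegative and nonincreasing, and $t_k\le W_k$. By (2.4),

$$F_{k+1}\le(1-V_{k+1})f(x_{k+1})+V_{k+1}W_k.$$

So for large $i$ and all $k\ge i$,

$$F_{k+1}-\varepsilon_i\le V_{k+1}(W_k-\varepsilon_i). \tag{5.2}$$

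Let $i'$ be the first index with $b_{i'}>i$. We claim that

$$F_j-\varepsilon_i\le W_iu_j/Q_{i'}\qquad\text{for all }j>i.$$

For $j\le i'$, (5.2) bounds the left side by $V_jW_i=W_iu_j/Q_{j-1}$, and $Q_{j-1}\ge Q_{i'}$. For $j>i'$, the claim follows by induction from (5.2) and (2.5).

Since $i'/i\to1$, lemma 2.2 gives $Q_{2i}/Q_{i'}\to2^{-2/c^2}<1/2$. Hence there is a $\lambda<1$ such that, for large $i$,

$$2i\,W_{2i}\le2i\,\varepsilon_i+\lambda\, iW_i.$$

Summing over powers of two and using the condensation test, we obtain $\sum W_k<\infty$.

As $g_k\to0$, all possible trial points tend to $x^*$, so their true values are eventually nonnegative. Thus $\pi_k\le W_k$ for large $k$. Lemma 2.4 now says that $x^*$ is nonstationary, a contradiction.

(b) The first trial is accepted with probability at least $q_k$. By lemmas 2.2 and 2.3, $k^{-2/c^2}=O(q_k)$. By the conditional Borel–Cantelli lemma, the number of first trials accepted before iteration $k$ is eventually at least a positive multiple of $k^{1-2/c^2}$.

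Let $\mu$ be the modulus of strong convexity, so that $\|g_k\|^2\ge2\mu(f(x_k)-\min f)$. Each accepted first trial multiplies $f-\min f$ by at most $\exp(-2\mu\delta\alpha_{\min})$. The other steps do not increase it. This proves (5.1). □

**Example 5.2.** Let $f$ be a strictly convex quadratic whose extreme Hessian eigenvalues satisfy $\lambda_1<\lambda_n\le2(1-\delta)\lambda_1$. Let $g_1$ have nonzero components in both extreme eigenspaces. Take $\alpha_{\min}\le1/\lambda_n$, $\alpha_{\max}\ge1/\lambda_1$ and an initial trial in $(1/\lambda_n,1/\lambda_1)$. Use (1.3) for the later first trials, and halve rejected stepsizes.

By induction, every first trial lies in $(1/\lambda_n,1/\lambda_1)$, every later trial is below $1/\lambda_n$, and neither extreme component of the gradient vanishes. All trials have nonnegative slack. So every run is regular, and (3.2) implies $x_k\to x^*$. With exact values no trial is rejected and the convergence is linear. Table 1 gives the almost sure behavior with errors.

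**Table 1.** The GLL rule on example 5.2, with $M_k$ fixed or $M_k=\lceil c\sqrt k\,\rceil$.

| Memory | Gaussian errors | Uniform errors |
|---|---|---|
| fixed, or $c<\sqrt2$ | nonstationary limit | $x_k\to x^*$, with $\sum\varepsilon_k=\infty$ |
| $c=\sqrt2$ | $x_k\to x^*$ | $x_k\to x^*$ |
| $c>\sqrt2$ | $x_k\to x^*$, with (5.1) | $x_k\to x^*$, with (5.1) |

Boundedness of the iterates holds much more widely. If $f$ is coercive and the errors are bounded below, it follows from $f(x_k)\le F_1-\xi_*$.

It also holds, for any errors, on every strictly convex quadratic when the first trial is the safeguarded stepsize (1.3) and $\alpha_{\min}\le1/\lambda_n$. This follows by the componentwise argument of [16]. In an eigenbasis ordered by increasing eigenvalue, suppose that the first $i-1$ components of $g_k$ have norm at most $C$ for all $k$. If $g_{k-1}\ne0$ and $|g_{k-1}^{(i)}|\ge C$, then $\alpha_k\le2/\lambda_i$, so $|g^{(i)}_{k+1}|\le|g_k^{(i)}|$. Otherwise $|g^{(i)}_{k+1}|\le(1+\alpha_{\max}\lambda_n)^2C$. So the $i$th component is bounded too.

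## 6. Concluding remarks

We have determined how much memory a nonmonotone line search needs when its function values carry independent Gaussian errors. With a window of length $M$, the GLL acceptance probability decays at the exponential rate $2/(M(M+1))$ per iteration. For $M_k=\lceil c\sqrt k\,\rceil$ the comparison sequence decays like $k^{-2/c^2}$, and its sum diverges exactly when $c\ge\sqrt2$. The adaptive choice of the reference value does not lower this threshold. With $L\ge3$ and $\gamma_1\ge M_k/L$, it does not raise it either. The remedy is cheap: after $10^4$ iterations it stores 142 function values, and it needs no estimate of the noise.

The model is an idealization. Floating-point errors are discrete and become correlated at nearby points, and computed gradients are inexact as well. Our results therefore do not contradict the theorem of [7], which uses a different model, and they do not predict individual floating-point runs.

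Several questions remain. We have analyzed the adaptive rule only for Gaussian errors, and we do not know whether theorem 4.4 holds for $L\le2$. It would also be useful to replace the lower limit in (3.2) by a limit, and to remove the slack condition from theorem 5.1(b).
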